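# Optimal Bag Sizes for Distributional Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning with distributional inputs, each of $N$ labelled distributions is often seen only through a bag of $M$ samples. For support vector machines (SVMs) on kernel mean embeddings, Fiedler (2026) proved an oracle inequality and deduced the rate $\ln(N)N^{-\beta/(1+\beta)}$ for $M\gtrsim N^{2/\alpha}$. Here $\alpha$ is the Hölder exponent of the feature map and $\beta$ is the exponent of the approximation error. We determine how large the bags must be under the same assumptions. A sharper oracle inequality shows that the SVM attains $N^{-\beta/(1+\beta)}$ for $M\gtrsim N^{1/\alpha}$, and in general it needs bags of this size. For binary classification, we show that a norm-constrained ramp-loss SVM attains the same rate, without knowing $\beta$, as soon as
$$M\gtrsim N^{\frac{1-\beta}{\alpha(1+\beta)}}\ln N .$$
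No learning method can improve this rate or this bag size, including its logarithmic factor. The lower bounds cover every $\alpha,\beta\in(0,1]$, and for $\alpha=1$ they hold for the Gaussian kernel.

## 1 Introduction

Many classification tasks attach a label to a probability distribution. A diagnosis may depend on the law of a patient's repeated measurements (Massiani et al. 2025), and a causal direction on the joint law of two variables (Lopez-Paz et al. 2015). The training data then contain a finite bag of samples in place of each distribution. The usual kernel approach maps every bag into a Hilbert space and trains an SVM on the resulting points.

Such a study has two sample sizes, the number $N$ of bags and their size $M$, and both are costly. The available guarantee for classification is demanding in the second one: with a Gaussian kernel it asks for $N^2$ measurements from each of $N$ patients. We ask for the smallest bag size at which one can learn as fast as if the distributions were known, and we find it up to a constant factor.

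**Related Work.** The two-stage model goes back to Póczos et al. (2013). For kernel ridge regression, sufficient bag sizes were given by Szabó et al. (2016) and reduced by Bachoc et al. (2023), with arguments tied to the squared loss. Risk bounds for other losses appear in Lopez-Paz et al. (2015) and Fiedler et al. (2024). The closest work is Fiedler (2026), whose setting we adopt and whose oracle inequality and learning rate (Theorems 9 and 14 there) we improve. It builds on the theory of clipped SVMs in Steinwart and Christmann (2008). More recently, Wang, Liu, and Ding (2026) bounded the perturbation of the linear SVM objective caused by finite bags and random features. Minimax results are known for classification under additive input noise (Loustau and Marteau 2015) and for an ensembling problem with two sample sizes (Zhang and Amini 2026). We know of no lower bound on the bag size in the present setting.

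Several of our tools are established. Truncated hinge losses were studied by Shen et al. (2003) and Collobert et al. (2006). That a margin protects a classifier against perturbed inputs is a classical idea, see Arriaga and Vempala (2006). Our lower bounds use moment matching, which was applied to binomial mixtures by Tian, Kong, and Valiant (2017) and Vinayak et al. (2019), and to large-margin classifiers under privacy constraints by Dagan and Feldman (2020).

**Contributions.** We first prove an oracle inequality for the ordinary SVM in which the leading second-stage term of Fiedler (2026) is squared and the factor $\ln N$ is absent (Theorem 5). This halves the exponent of the bag size (Theorem 7), which is the best possible for general Lipschitz losses (Proposition 8). We then give an oracle inequality for classification in which the size of the embedding error only limits the norm of the comparison function (Theorem 9). It yields rates under a margin-noise condition that is weaker than the assumption on the approximation error (Theorem 13). Our main result, Theorem 14, shows that these rates are minimax optimal. The bag sizes for the rate $N^{-\beta/(1+\beta)}$ compare as follows.

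| Method | Bag size | Status |
|---|---|---|
| SVM (Fiedler 2026) | $N^{2/\alpha}$ | sufficient, with an extra $\ln N$ in the rate |
| SVM (Section 4) | $N^{1/\alpha}$ | sufficient, and necessary for some kernels |
| Ramp SVM for classification (Section 5) | $N^{\frac{1-\beta}{\alpha(1+\beta)}}\ln N$ | sufficient, and necessary for every method |

For the Gaussian kernel, $N^2$ thus drops to $N^{1/3}\ln N$ if $\beta=1/2$, and to $\ln N$ if $\beta=1$. The ramp SVM solves a nonconvex problem, and we make no claim about its running time. The longer proofs are in the supplementary material.

## 2 Preliminaries

**Statistical Learning Theory.** Let $\mathcal Y\subseteq\mathbb R$ be closed and let $\ell:\mathcal Y\times\mathbb R\to[0,\infty)$ be a measurable loss. We write $|\ell|_{1,r}$ for the Lipschitz constant of $\ell(y,\cdot)$ on $[-r,r]$, uniformly in $y$. The loss *can be clipped at* $T>0$ if $\ell(y,\bar t)\le\ell(y,t)$ for all $y,t$, where $\bar t=\max\{-T,\min\{t,T\}\}$. The risk of a hypothesis $F$ under a distribution $P$ is $\mathcal R_{\ell,P}(F)=\mathbb E\,\ell(y,F(x))$. Its infimum over measurable $F$ is $\mathcal R^*_{\ell,P}$, and $\mathcal E_\ell(F)=\mathcal R_{\ell,P}(F)-\mathcal R^*_{\ell,P}$ is the excess risk. The empirical risk on a data set $D$ is $\mathcal R_{\ell,D}$.

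**Example 1.** In classification, $\mathcal Y=\{-1,1\}$. Let $\mathcal E_c$ be the excess risk for the loss $\mathbf 1\{\operatorname{sgn}t\ne y\}$, where $\operatorname{sgn}0=1$. Let $\mathcal E_h$ be the excess risk for the hinge loss $\ell_h(y,t)=\max\{0,1-yt\}$, which is clipped at $1$. With $m(x)=\mathbb E[y\mid x]$ and $f^*=\operatorname{sgn}m$, the Bayes hinge risk is $1-\mathbb E|m|$, and
$$\mathcal E_c(F)=\mathbb E\big[|m|\,\mathbf 1\{\operatorname{sgn}F\ne f^*\}\big],\qquad \mathcal E_h(\bar F)=\mathbb E\big[|m|(1-f^*\bar F)\big].\tag{1}$$
Hence $\mathcal E_c(F)\le\mathcal E_h(\bar F)\le\mathcal E_h(F)$ and $\mathcal E_h(\operatorname{sgn}F)=2\mathcal E_c(F)$. Our lower bounds on $\mathcal E_c$ therefore hold for $\mathcal E_h$, and our upper bounds transfer to $\mathcal E_h$ by taking signs.

**Kernels and SVMs.** A kernel $k$ has a reproducing kernel Hilbert space $(H_k,\|\cdot\|_k)$ and a feature map $\Phi(x)=k(\cdot,x)$. We put $\|k\|_\infty=\sup_x\sqrt{k(x,x)}$. For a convex loss and $\lambda>0$, the SVM solution $f_{D,\lambda}$ minimizes $\mathcal R_{\ell,D}(f)+\lambda\|f\|_k^2$ over $H_k$.

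## 3 Setup

**Two-stage sampling.** Let $\mathcal M_1(\mathcal S)$ be the set of Borel probability measures on a topological space $\mathcal S$, with the Borel sets of the weak topology. Let $P$ be a distribution on $\mathcal M_1(\mathcal S)\times\mathcal Y$. Independently for $n=1,\dots,N$, we draw $(Q_n,y_n)\sim P$ and then a bag $S^{(n)}\sim Q_n^{\otimes M^{(n)}}$. Throughout, $N\ge2$. A *learning method* is any measurable rule that turns the bags and labels into a function on $\mathcal M_1(\mathcal S)$. The excess risks and the functions $m$ and $f^*$ refer to $P$.

**Hilbertian embeddings.** Let $\Pi$ map $\mathcal M_1(\mathcal S)$ onto a subset $\mathcal X$ of a separable Hilbert space, and let $\hat\Pi$ map bags into $\mathcal X$. Both maps are measurable. We set
$$x_n=\Pi Q_n,\quad \hat x_n=\hat\Pi S^{(n)},\quad D=((x_n,y_n))_n,\quad \hat D=((\hat x_n,y_n))_n .$$
Only $\hat D$ is observed. For $f:\mathcal X\to\mathbb R$ we abbreviate $\mathcal R(f)=\mathcal R_{\ell,P}(f\circ\Pi)$ and $\mathcal E_\ell(f)=\mathcal E_\ell(f\circ\Pi)$. The following conditions from Fiedler (2026) are always in force.

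**Assumption 2.** There is a known function $B_\Pi$ such that
$$\mathbb P_{S\sim Q^{\otimes M}}\big[\|\hat\Pi S-\Pi Q\|>B_\Pi(M,\delta)\big]\le\delta$$
for all $Q$, $M$ and $\delta\in(0,1)$. The kernel $k$ on $\mathcal X$ is measurable, $H_k$ is separable, and $K=\|k\|_\infty<\infty$. Moreover, $\|\Phi(x)-\Phi(x')\|_k\le\alpha_k(\|x-x'\|)$ for a continuous increasing function $\alpha_k$ with $\alpha_k(0)=0$.

**Example 3.** Let $\mathcal S$ be separable and let $\kappa\neq0$ be a bounded continuous kernel on it. The kernel mean embedding (KME) is $\Pi Q=\int\kappa(\cdot,s)\,dQ(s)$, and $\hat\Pi S$ is the KME of the empirical measure. Independence gives $\mathbb E\|\hat\Pi S-\Pi Q\|^2\le\|\kappa\|_\infty^2/M$. By McDiarmid's inequality, we may then take
$$B_\Pi(M,\delta)=\|\kappa\|_\infty\big(1+\sqrt{2\ln(1/\delta)}\big)/\sqrt M.\tag{2}$$
The *KME setting* means this embedding, a common bag size $M$, and $\alpha_k(s)=C_ks^\alpha$ with $\alpha\in(0,1]$. Since $\mathcal X$ is convex, an exponent $\alpha>1$ would force $\Phi$ to be constant.

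**Example 4.** For $\alpha\in(0,1]$ and $\gamma>0$, the function
$$k_{\alpha,\gamma}(x,x')=\exp\big(-(\|x-x'\|/\gamma)^{2\alpha}\big)$$
is a kernel on every Hilbert space (Schoenberg 1938), with $\alpha_k(s)=\sqrt2(s/\gamma)^\alpha$. It is the Gaussian kernel for $\alpha=1$ and the Laplace kernel for $\alpha=1/2$.

## 4 Consistency and Learning Rates for SVMs

### 4.1 Oracle Inequality

Let $\mathcal R_\Pi^*$ and $\mathcal R_k^*$ be the infima of $\mathcal R(f)$ over all measurable $f:\mathcal X\to\mathbb R$ and over $H_k$, respectively. The approximation error function and the mean second-stage error are
$$A(\lambda)=\inf_{f\in H_k}\big\{\mathcal R(f)+\lambda\|f\|_k^2\big\}-\mathcal R_k^*,\qquad \Delta=\frac1N\sum_{n=1}^N\mathbb E\|\Phi(\hat x_n)-\Phi(x_n)\|_k .$$
For the losses below, the functional in braces is convex, continuous and coercive. It therefore has a minimizer $f_\lambda$, and $\lambda\|f_\lambda\|_k^2\le A(\lambda)$.

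**Theorem 5.** *Let $\ell$ be convex, locally Lipschitz and clippable at $T$, with $\ell\le B$ on $\mathcal Y\times[-T,T]$. For $\lambda>0$ and $\tau\ge1$, put*
$$L=|\ell|_{1,T},\qquad L_\lambda=|\ell|_{1,K\sqrt{A(\lambda)/\lambda}},\qquad \sigma=2\Delta+2K\tau/N .$$
*With probability at least $1-4e^{-\tau}$,*
$$\begin{aligned}\mathcal R(\bar f_{\hat D,\lambda})+\frac\lambda2\|f_{\hat D,\lambda}\|_k^2-\mathcal R_\Pi^*\le{}&2A(\lambda)+2(\mathcal R_k^*-\mathcal R_\Pi^*)+\frac{L^2}{\lambda}\Big(\frac{9K^2}{N}+\sigma^2\Big)\\&+2L_\lambda\sigma\sqrt{\frac{A(\lambda)}{\lambda}}+5B\sqrt{\frac\tau N}.\end{aligned}$$

For every $\delta$ we have $\Delta\le\frac1N\sum_n\alpha_k(B_\Pi(M^{(n)},\delta))+2K\delta$. Thus $\sigma$ plays the role of the embedding error in Fiedler (2026, Theorem 9), where the leading second-stage term has the form $L\sigma\sqrt{B/\lambda}$. Our term $L^2\sigma^2/\lambda$ is its square divided by $B$, which is the trivial bound on the excess risk. The gain comes from keeping the norm of the SVM solution in the estimates and absorbing it into the regularizer. The proof is in Section A.2.

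### 4.2 Consistency and Learning Rates

In the KME setting, Jensen's inequality gives
$$\Delta\le C_k\|\kappa\|_\infty^\alpha M^{-\alpha/2}.\tag{3}$$
Suppose that $\ell$ is globally Lipschitz and $\mathcal R_k^*=\mathcal R_{\ell,P}^*$. Since $A(\lambda)\to0$ as $\lambda\to0$, Theorem 5 gives consistency whenever $\lambda_N\to0$ and $\lambda_N\min\{N,M_N^\alpha\}\to\infty$. In particular, the bag size $M_N$ may diverge arbitrarily slowly. For rates we use the following condition.

**Assumption 6.** For given $\beta\in(0,1]$ and $C_A>0$,
$$\inf_{f\in H_k}\big\{\mathcal E_\ell(f)+\lambda\|f\|_k^2\big\}\le C_A\lambda^\beta\quad\text{for all }\lambda>0.\tag{4}$$
We denote the class of all such $P$ by $\mathcal P_\beta$.

Condition (4) is equivalent to $\mathcal R_k^*=\mathcal R^*_{\ell,P}$ together with $A(\lambda)\le C_A\lambda^\beta$. These are exactly the distributional assumptions of Fiedler (2026, Theorem 14).

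**Theorem 7.** *In the KME setting, let $\ell$ be as in Theorem 5 and globally Lipschitz. Put $v=N^{-1}+M^{-\alpha}$ and $\lambda=v^{1/(1+\beta)}$. There is a constant $C$ such that for all $N$, $M$, $\tau\ge1$ and $P\in\mathcal P_\beta$, with probability at least $1-4e^{-\tau}$,*
$$\mathcal E_\ell(\bar f_{\hat D,\lambda})\le C\tau\,(N^{-1}+M^{-\alpha})^{\frac{\beta}{1+\beta}}.$$

*Proof.* If $\tau>N$, the bound is trivial for $C\ge B$. Otherwise, (3) gives $\sigma^2\lesssim\tau v$. Now insert $v/\lambda=\lambda^\beta$, $A(\lambda)\le C_A\lambda^\beta$ and $N^{-1/2}\le\lambda^\beta$ into Theorem 5. ∎

The next result gives two senses in which the resulting bag size $N^{1/\alpha}$ is sharp. It is proved in Section B.3.

**Proposition 8.** *Let $\alpha,\beta\in(0,1]$, $C_A=5$, $\mathcal S=\{-1,1\}$ and $\kappa(s,s')=ss'$. Each of the following holds for a kernel $k$ that depends only on $\alpha$ and satisfies the KME setting with $C_k=2$. The constants $c,C,N_0>0$ are universal.*

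*(i) For the hinge loss and every $M$, there is $P\in\mathcal P_\beta$ such that for all $N\ge N_0$, with probability at least $1/2$,*
$$\inf_{\lambda>0}\mathcal E_c(f_{\hat D,\lambda})\ge cM^{-\frac{\alpha\beta}{1+\beta}}.$$

*(ii) For the loss $|y-t|$ on $\mathcal Y=[-1,1]$, all $N,M$, and every learning method, there is $P\in\mathcal P_\beta$ such that with probability at least $3/8$ the excess risk is at least*
$$e^{-C\sqrt{\ln N}}M^{-\frac{\alpha\beta}{1+\beta}}/\ln(2M).$$

A smaller exponent under these assumptions therefore requires both a different method and a property special to classification.

## 5 Classification With Small Bags

From now on, $\mathcal Y=\{-1,1\}$ and $\mathcal P_\beta$ refers to the hinge loss.

### 5.1 Oracle Inequality

Where labels are noisy, the hinge risk is minimized at the kinks $\pm1$, so any perturbation of a good hypothesis has a first-order cost. The *ramp loss* $\ell_h(y,\bar t)=1-y\bar t$ is constant beyond the kinks. A hypothesis with values beyond $\pm3/2$ can thus absorb perturbations of size $1/2$ at no cost. This suggests using the ramp loss on a ball in which the second stage changes function values by at most $1/2$.

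Fix $\delta\in(0,1)$ and $\rho>0$ with $\rho\ge\max_n\alpha_k(B_\Pi(M^{(n)},\delta))$. The *ramp SVM* $\hat g$ is a measurable choice of a solution, up to an additive error $N^{-1/2}$, of
$$\min_{\|g\|_k\le1/(2\rho)}\ \mathcal R_{\ell_h,\hat D}(\bar g)+\frac{3K}{\sqrt N}\|g\|_k .\tag{5}$$
Such a choice exists: take the first suitable member of a fixed dense sequence in the ball. As usual, (5) may also be restricted to the span of the $\Phi(\hat x_n)$.

We measure the quality of a comparison function $f$ by
$$W(f)=\mathbb E\big[|m(Q)|\,\mathbf 1\{f^*(Q)f(\Pi Q)<1\}\big].$$
This is the weighted mass on which $f$ fails to reproduce the Bayes decision with margin one.

**Theorem 9.** *Let $\tau\ge1$ and $f\in H_k$ with $\|f\|_k\le1/(3\rho)$. With probability at least $1-2e^{-\tau}$,*
$$\mathcal E_c(\hat g)\le4W(f)+\frac{9K\|f\|_k}{\sqrt N}+5\delta+21\sqrt{\frac\tau N}.$$
*If all bags have size $M$, the same bound holds for the excess misclassification probability of $\operatorname{sgn}\hat g(\hat\Pi S)$ on a new bag $S$ of size $M$.*

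The proof, in Section A.3, applies the concentration argument to the observed data $\hat D$. It compares bags with distributions only at the level of excess risks. There the integrand in (1) is nonnegative, so a perturbation of constant size costs only a constant factor.

### 5.2 Learning Rates

**Assumption 10.** There are $q,C_W>0$ such that for every $t>0$ some $f\in H_k$ satisfies $\|f\|_k\le1/t$ and $W(f)\le C_Wt^q$.

**Lemma 11.** *If $P\in\mathcal P_\beta$, then $\|2f_\lambda\|_k^2\le4C_A\lambda^{\beta-1}$ and $W(2f_\lambda)\le2C_A\lambda^\beta$. For $\beta<1$, Assumption 10 therefore holds with $q=2\beta/(1-\beta)$ and $C_W=2C_A(4C_A)^{q/2}$.*

*Proof.* The norm bound follows from (4). If $2f^*f_\lambda<1$, then $1-f^*\bar f_\lambda>1/2$. Hence (1) gives $W(2f_\lambda)\le2\mathcal E_h(\bar f_\lambda)\le2C_A\lambda^\beta$. For the last claim, take $\lambda=(4C_At^2)^{1/(1-\beta)}$. ∎

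Assumption 10 can also be checked geometrically, in any dimension and without smoothness of $m$.

**Example 12.** Let $k=k_{1,\gamma}$ and let $\mathcal X$ be bounded. Suppose that $f^*(Q)=\operatorname{sgn}u(\Pi Q)$ for a continuous affine function $u$ that is not identically zero on $\mathcal X$, and that
$$\mathbb E\big[|m|\,\mathbf 1\{|u(\Pi Q)|<t\}\big]\le Ct^q\quad\text{for all }t>0 .$$
This is a margin-noise condition (Steinwart and Christmann 2008, Chapter 8) for the distance to a hyperplane. Expanding $\exp(2\langle x,x'\rangle/\gamma^2)$ in a power series shows that $g(x)=u(x)e^{-\|x\|^2/\gamma^2}$ lies in $H_k$. The exponential factor is bounded below on $\mathcal X$, so $f=g/(t\|g\|_k)$ verifies Assumption 10.

Fiedler (2026) proposes a different geometric condition for Gaussian kernels. Section C shows that it holds only when the labels are pure noise.

**Theorem 13.** *In the KME setting, run the ramp SVM with $\delta=1/N$ and $\rho=C_k(9\|\kappa\|_\infty^2\ln(N)/M)^{\alpha/2}$. For $\tau\ge1$, each of the following holds with probability at least $1-2e^{-\tau}$. The constants depend only on $K,C_k,\|\kappa\|_\infty,\alpha$ and the constants in the respective assumption.*

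*(i) Under Assumption 10,*
$$\mathcal E_c(\hat g)\le C\sqrt\tau\Big(N^{-\frac q{2q+2}}+\Big(\frac{\ln N}M\Big)^{\frac{\alpha q}2}\Big).$$

*(ii) If $P\in\mathcal P_\beta$ with $\beta<1$, then*
$$\mathcal E_c(\hat g)\le C\sqrt\tau\Big(N^{-\frac\beta{1+\beta}}+\Big(\frac{\ln N}M\Big)^{\frac{\alpha\beta}{1-\beta}}\Big).$$

*(iii) If $P\in\mathcal P_1$ and $M\ge C'\ln N$, then $\mathcal E_c(\hat g)\le C\sqrt{\tau/N}$.*

*Proof.* By (2), the choice of $\rho$ is admissible. For (i), apply Theorem 9 to the function that Assumption 10 provides for $t=\max\{3\rho,N^{-1/(2q+2)}\}$. Part (ii) follows from (i) and Lemma 11. For (iii), choose $C'$ so large that $6\rho\sqrt{C_A}\le1$, and apply Theorem 9 to $2f_\lambda$ with $\lambda=1/N$. ∎

The parameters of the method do not involve $\beta$, $q$, $C_A$ or $C_W$.

### 5.3 Optimality

Define the minimax risk and the critical bag size by
$$\mathfrak M_\beta(N,M)=\inf_{\hat F}\sup_{P\in\mathcal P_\beta}\mathbb E\,\mathcal E_c(\hat F),\qquad M_N^*=N^{\frac{1-\beta}{\alpha(1+\beta)}}\ln N .$$
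The infimum runs over all learning methods, which may use the raw bags in any way.

**Theorem 14.** *Consider the KME setting with $\mathcal S=\mathbb R^p$ and $k=k_{\alpha,\gamma}$. Assume that $\kappa(s,s)=1$ and that $\kappa(s,s')\to0$ as $|s-s'|\to\infty$, as for a Gaussian kernel. There is $C_0=C_0(\alpha,\gamma,\kappa)$ such that the following holds for $C_A\ge C_0$, with constants independent of $N$ and $M$.*

*(i) Let $\beta<1$ and $a>0$. For all sufficiently large $N$ and all $M\ge N^a$,*
$$\mathfrak M_\beta(N,M)\asymp N^{-\frac\beta{1+\beta}}+\Big(\frac{\ln N}M\Big)^{\frac{\alpha\beta}{1-\beta}}.$$

*(ii) Let $\beta<1$. An arbitrary sequence $(M_N)$ satisfies $\mathfrak M_\beta(N,M_N)=O(N^{-\beta/(1+\beta)})$ if and only if $\liminf_N M_N/M_N^*>0$.*

*(iii) For all $N$ and $M$,*
$$c\,(N^{-1/2}+11^{-M})\le\mathfrak M_1(N,M)\le C\,(N^{-1/2}+e^{-cM}).$$
*Thus the smallest bag size that gives the rate $N^{-1/2}$ is of order $\ln N$.*

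The proof is in Section B.2. Its main step hides a class of small mass $\epsilon$ next to a class of mass almost one. The large class can be rearranged to match of order $\ln(1/\epsilon)$ moments. This conceals the Bayes label of the small class even at distance of order $\sqrt{\ln(N)/M}$, which exceeds the typical embedding error. The logarithm in $M_N^*$ comes from this effect.

## 6 Conclusion

Under the assumptions of Fiedler (2026), the SVM attains the rate $N^{-\beta/(1+\beta)}$ with bags of size $N^{1/\alpha}$, and for general Lipschitz losses no method has a smaller exponent. Classification needs only bags of size $M_N^*$, and this order is exact.

Two questions remain. We do not know whether a polynomial-time method works at the critical bag size. Also, for $\beta<1$ and bags smaller than every power of $N$, Theorem 14 shows that the optimal rate is lost, but it does not identify the order of the risk.

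# Supplementary Material

## A Oracle Inequalities

### A.1 Two concentration bounds

Both bounds are standard. We prove them to fix the constants and to allow unequal bag sizes.

**Lemma 15.** *Let $\tau\ge1$. Each of the following holds with probability at least $1-e^{-\tau}$.*

*(i) Let $D'$ consist of $N$ independent elements of $\mathcal X\times\mathcal Y$, not necessarily identically distributed. Let $\ell\le B$ on $\mathcal Y\times[-T,T]$ and $L=|\ell|_{1,T}<\infty$. Then, simultaneously for all $f\in H_k$,*
$$\mathbb E\,\mathcal R_{\ell,D'}(\bar f)\le\mathcal R_{\ell,D'}(\bar f)+\frac{3LK\|f\|_k}{\sqrt N}+4B\sqrt{\frac\tau N}.$$

*(ii) If $\xi_1,\dots,\xi_N\in[0,b]$ are independent, then $\sum_n\xi_n\le2\sum_n\mathbb E\xi_n+b\tau$.*

*Proof.* (i) If $LKB=0$, the clipped loss does not depend on $f$ and Hoeffding's inequality suffices. Otherwise, let $Z_j$ be the supremum of $\mathbb E\,\mathcal R_{\ell,D'}(\bar f)-\mathcal R_{\ell,D'}(\bar f)$ over $\|f\|_k\le r_j=jB/(LK)$, for $j\ge1$. The map $t\mapsto\ell(y,\bar t)$ is $L$-Lipschitz. Symmetrization and contraction (Ledoux and Talagrand 1991; Bartlett and Mendelson 2002) give
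$$\mathbb EZ_j\le\frac{2Lr_j}N\,\mathbb E\Big\|\sum_n\varepsilon_n\Phi(x_n')\Big\|_k\le\frac{2Bj}{\sqrt N},$$
where the $x'_n$ are the inputs of $D'$ and the $\varepsilon_n$ are independent random signs. Changing one observation changes $Z_j$ by at most $B/N$. By McDiarmid's inequality, with probability at least $1-e^{-\tau-j}$,
$$Z_j\le\frac{2Bj}{\sqrt N}+B\sqrt{\frac{\tau+j}{2N}}\le\frac{3Bj}{\sqrt N}+B\sqrt{\frac\tau N}.$$
Take a union bound over $j$, and for a given $f$ use $j=\lfloor LK\|f\|_k/B\rfloor+1$.

(ii) Assume $b>0$. Since $e^u\le1+2u$ on $[0,1]$, we have $\mathbb Ee^{\xi_n/b}\le e^{2\mathbb E\xi_n/b}$. Multiply over $n$ and apply Markov's inequality. ∎

### A.2 Proof of Theorem 5 (Oracle inequality for SVMs)

Write $f=f_{\hat D,\lambda}$ and $r=\sqrt{A(\lambda)/\lambda}$, so that $\|f_\lambda\|_k\le r$ and $\|f_\lambda\|_\infty\le Kr$. Define
$$d_n=\|\Phi(\hat x_n)-\Phi(x_n)\|_k,\qquad \xi_n=\ell(y_n,f_\lambda(x_n))-\ell(y_n,\bar f_\lambda(x_n)).$$
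Then $d_n\in[0,2K]$ and $\xi_n\in[0,L_\lambda Kr]$. By Lemma 15 and Hoeffding's inequality, there is an event of probability at least $1-4e^{-\tau}$ on which Lemma 15(i) holds for $D$ and
$$\frac1N\sum_nd_n\le\sigma,\qquad \mathcal R_{\ell,D}(\bar f_\lambda)\le\mathcal R(\bar f_\lambda)+B\sqrt{\frac\tau N},$$
$$\frac1N\sum_n\xi_n\le2\big(\mathcal R(f_\lambda)-\mathcal R(\bar f_\lambda)\big)+\frac{L_\lambda Kr\tau}N.$$
We work on this event.

By the reproducing property, $|f(\hat x_n)-f(x_n)|\le\|f\|_kd_n$. Together with clippability, this gives $\mathcal R_{\ell,D}(\bar f)\le\mathcal R_{\ell,\hat D}(f)+L\sigma\|f\|_k$. Hence
$$\begin{aligned}\mathcal R(\bar f)&\le\mathcal R_{\ell,\hat D}(f)+L\|f\|_k\Big(\frac{3K}{\sqrt N}+\sigma\Big)+4B\sqrt{\frac\tau N}\\&\le\mathcal R_{\ell,\hat D}(f)+\frac\lambda2\|f\|_k^2+\frac{L^2}\lambda\Big(\frac{9K^2}N+\sigma^2\Big)+4B\sqrt{\frac\tau N}.\end{aligned}$$
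Adding $\frac\lambda2\|f\|_k^2$ and using the optimality of $f$ yields
$$\mathcal R(\bar f)+\frac\lambda2\|f\|_k^2\le\mathcal R_{\ell,\hat D}(f_\lambda)+\lambda\|f_\lambda\|_k^2+\frac{L^2}\lambda\Big(\frac{9K^2}N+\sigma^2\Big)+4B\sqrt{\frac\tau N}.\tag{6}$$

Next, since $K\tau/N\le\sigma$ and $\mathcal R(\bar f_\lambda)\ge\mathcal R_\Pi^*$,
$$\begin{aligned}\mathcal R_{\ell,\hat D}(f_\lambda)&\le\mathcal R_{\ell,D}(\bar f_\lambda)+\frac1N\sum_n\xi_n+L_\lambda r\sigma\\&\le2\mathcal R(f_\lambda)-\mathcal R_\Pi^*+2L_\lambda r\sigma+B\sqrt{\frac\tau N}.\end{aligned}$$
Insert this into (6), subtract $\mathcal R_\Pi^*$, and use $2\mathcal R(f_\lambda)+\lambda\|f_\lambda\|_k^2\le2A(\lambda)+2\mathcal R_k^*$. ∎

### A.3 Proof of Theorem 9 (Oracle inequality for the ramp SVM)

The bag $S^{(n)}$ and the label $y_n$ are conditionally independent given $Q_n$. For a fixed $g\in H_k$ we therefore have
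$$G(g):=\mathbb E\,\mathcal R_{\ell_h,\hat D}(\bar g)-\mathcal R^*_{\ell_h,P}=\frac1N\sum_n\mathbb E\Big[|m(Q_n)|\big(1-f^*(Q_n)\bar g(\hat x_n)\big)\Big].$$
Let $E_n$ be the event $\|\Phi(\hat x_n)-\Phi(x_n)\|_k>\rho$, which has probability at most $\delta$. Outside $E_n$, every $g$ that is feasible in (5) satisfies $|g(\hat x_n)-g(x_n)|\le1/2$.

**From bags to distributions.** Let $g$ be feasible. If $\operatorname{sgn}g(x_n)\ne f^*(Q_n)$ and $E_n$ does not occur, then $f^*(Q_n)\bar g(\hat x_n)\le1/2$. Thus, in all cases,
$$\mathbf 1\{\operatorname{sgn}g(x_n)\ne f^*(Q_n)\}\le2\big(1-f^*(Q_n)\bar g(\hat x_n)\big)+\mathbf 1_{E_n}.$$
Multiply by $|m(Q_n)|\le1$, take expectations and average over $n$. By (1),
$$\mathcal E_c(g)\le2G(g)+\delta\quad\text{for every feasible }g.\tag{7}$$

**From distributions to bags.** The function $g_0=\frac32f$ is feasible. If $f^*(Q_n)f(x_n)\ge1$ and $E_n$ does not occur, then $f^*(Q_n)g_0(\hat x_n)\ge1$, so the integrand of $G(g_0)$ vanishes. Otherwise that integrand is at most $2|m(Q_n)|$. Hence
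$$G(g_0)\le2W(f)+2\delta.\tag{8}$$

**Estimation error.** Apply Lemma 15(i) to $\hat D$ with $L=1$ and $B=2$, and apply Hoeffding's inequality to $\bar g_0$. With probability at least $1-2e^{-\tau}$,
$$\begin{aligned}G(\hat g)+\mathcal R^*_{\ell_h,P}&\le\mathcal R_{\ell_h,\hat D}(\bar{\hat g})+\frac{3K\|\hat g\|_k}{\sqrt N}+8\sqrt{\frac\tau N}\\&\le\mathcal R_{\ell_h,\hat D}(\bar g_0)+\frac{3K\|g_0\|_k}{\sqrt N}+9\sqrt{\frac\tau N}\\&\le G(g_0)+\mathcal R^*_{\ell_h,P}+\frac{9K\|f\|_k}{2\sqrt N}+(9+\sqrt2)\sqrt{\frac\tau N}.\end{aligned}$$
Combining this with (7) and (8) proves the first claim.

For the second claim, note that $\mathbf 1\{\operatorname{sgn}g(\hat x_n)\ne f^*(Q_n)\}\le1-f^*(Q_n)\bar g(\hat x_n)$. With equal bag sizes, the excess misclassification probability on a new bag is thus at most $G(\hat g)$. ∎

## B Lower Bounds

We repeatedly use $\min\{u,v\}\le u^{1-\beta}v^\beta$. We also use that the two error probabilities of any test between two laws at total variation distance at most $1/4$ sum to at least $3/4$.

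### B.1 Hiding a small class

Fix distinct $s_+,s_-\in\mathcal S$. For $t\in[0,1]$, let
$$Q_t=\tfrac{1+t}2\delta_{s_+}+\tfrac{1-t}2\delta_{s_-}.$$
In this section, subscripts of $Q$ always refer to this parameter.

**Lemma 16.** *Let $J\ge1$ be an integer, $h\in(0,1/2]$ and $0<\epsilon\le11^{-J}/3$. Suppose that $J\ge M$ or that*
$$8eMh^2\le JN^{-4/J}.\tag{9}$$
*Then there are distributions $P_0,P_1$ with the following properties.*

*(a) Every input is either $Q_0$ or some $Q_t$ with $t\in[h,2h]$. Inputs of the second kind have label $1$.*

*(b) The pair $(Q_0,-1)$ has mass $\epsilon$ under both. The pair $(Q_0,1)$ has mass $0$ under $P_0$ and mass $2\epsilon$ under $P_1$.*

*(c) The laws of $N$ labelled bags of size $M$ under $P_0$ and $P_1$ are at total variation distance at most $1/4$.*

*Proof.* For $j=0,\dots,J$, let $t_j=h(1+j/J)$ and $w_j=\prod_{i\ne j}t_i/(t_i-t_j)$. By Lagrange interpolation, $\sum_jw_j\pi(t_j)=\pi(0)$ for every polynomial $\pi$ of degree at most $J$. In particular, $\sum_jw_j=1$. Moreover,
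$$\sum_j|w_j|\le\sum_j\frac{(2J)^J}{j!\,(J-j)!}=\frac{(4J)^J}{J!}\le(4e)^J\le11^J.$$
Let $w_j^\pm$ be the positive and negative parts of $w_j$. Put $\omega=1-\epsilon-2\epsilon\sum_jw_j^+$, which is nonnegative by the bound on $\epsilon$. The measures
$$\mu_0=2\epsilon\sum_jw_j^+\delta_{t_j}+\omega\delta_h,\qquad \mu_1=2\epsilon\delta_0+2\epsilon\sum_jw_j^-\delta_{t_j}+\omega\delta_h$$
both have mass $1-\epsilon$. Let $P_i$ be the image of $\mu_i$ under $t\mapsto(Q_t,1)$, plus $\epsilon\delta_{(Q_0,-1)}$. This gives (a) and (b).

For (c), put $a_l=\int t^l\,d(\mu_1-\mu_0)$. Then $a_l=0$ for $l\le J$, and $|a_l|\le(2h)^l$ for all $l$. Encode a bag by $\zeta\in\{-1,1\}^M$. Under $Q_t$, its density with respect to the uniform law is
$$\prod_{i=1}^M(1+t\zeta_i)=\sum_{I\subseteq\{1,\dots,M\}}t^{|I|}\zeta_I,$$
where the functions $\zeta_I=\prod_{i\in I}\zeta_i$ are orthonormal. The parts of $P_0$ and $P_1$ with label $-1$ coincide. By the Cauchy–Schwarz inequality, the total variation distance for one labelled bag is therefore
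$$\frac12\Big\|\sum_Ia_{|I|}\zeta_I\Big\|_{L^1}\le\frac12\Big(\sum_{l=J+1}^M\binom Ml(2h)^{2l}\Big)^{1/2}.$$
The sum is empty if $J\ge M$. Otherwise, (9) gives $\theta:=4eMh^2/J\le\frac12N^{-4/J}$. Since $\binom Ml\le(eM/l)^l$, the sum is at most $\sum_{l>J}\theta^l\le\theta^J\le N^{-4}$. For $N$ independent bags, the distance is thus at most $N\cdot\frac12N^{-2}\le\frac14$. ∎

### B.2 Proof of Theorem 14 (Minimax rates)

**Upper bounds.** Integrating the tail bound in Theorem 13(ii) gives the upper bound in (i) and the sufficiency in (ii).

For (iii), use Theorem 9 with $\rho=1/(6\sqrt{C_A})$, $\delta=e^{-cM}$ and $f=2f_\lambda$, where $\lambda=1/N$. By (2), $B_\Pi(M,\delta)=M^{-1/2}+\sqrt{2c}$. So $\rho$ is admissible if $c$ is small and $M$ exceeds a constant $M_0$, and Lemma 11 then gives the bound. For $M\le M_0$ it is trivial.

**The term in $N$.** We use Assouad's method (Tsybakov 2009). Let
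$$d=\big\lceil N^{\frac{1-\beta}{1+\beta}}\big\rceil,\qquad \epsilon=\tfrac15N^{-\frac\beta{1+\beta}},\qquad k_*=\exp\big(-(2/\gamma^2)^\alpha\big).$$
As points $s_1,\dots,s_d\in\mathbb R^p$ move apart, the Gram matrix of $k$ at the $\Pi\delta_{s_i}$ tends to $(1-k_*)I+k_*\mathbf 1\mathbf 1^\top$. Fix points for which its smallest eigenvalue is at least $c_0=(1-k_*)/2$.

For $\omega\in\{-1,1\}^d$, let $P_\omega$ choose the input uniformly among the $\delta_{s_i}$, with $m(\delta_{s_i})=\epsilon\omega_i$. The minimum-norm interpolant of $\omega$ has squared norm at most $d/c_0$ and zero excess hinge risk. The zero function has excess hinge risk $\epsilon$. The left side of (4) is therefore at most
$$\min\{\epsilon,\lambda d/c_0\}\le\epsilon^{1-\beta}(d/c_0)^\beta\lambda^\beta\le(2/c_0)\lambda^\beta .$$
So $P_\omega\in\mathcal P_\beta$ if $C_0\ge2/c_0$.

If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the data is
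$$\frac Nd\,\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le\frac{3N\epsilon^2}d\le\frac3{25}.$$
By Pinsker's inequality, their total variation distance is below $1/4$. For uniformly random $\omega$, any method thus gets each sign $\omega_i$ wrong with probability at least $3/8$. Each wrong sign costs $\epsilon/d$. Hence, for all $N$, $M$ and $\beta\in(0,1]$,
$$\mathfrak M_\beta(N,M)\ge\tfrac3{40}N^{-\frac\beta{1+\beta}}.\tag{10}$$

**The pair from Lemma 16 lies in the class.** Choose $s_\pm$ with $\kappa(s_+,s_-)<1$. Then
$$k(\Pi Q_t,\Pi Q_{t'})=\varphi(|t-t'|),\qquad\varphi(u)=\exp(-bu^{2\alpha}),$$
for a constant $b=b(\alpha,\gamma,\kappa)>0$. Write $f(t)$ for $f(\Pi Q_t)$ and $\phi_t$ for $\Phi(\Pi Q_t)$. We claim that $P_0,P_1\in\mathcal P_\beta$ if $C_0$ is large enough and
$$\epsilon^{1-\beta}\le(2h)^{2\alpha\beta}.\tag{11}$$

The function $g_1=\phi_h/\varphi(h)$ satisfies $g_1(0)=1$, $g_1\ge1$ on $[h,2h]$, and $\|g_1\|_k^2\le e^{2b}$. Its excess hinge risk is $0$ under $P_1$ and $2\epsilon$ under $P_0$.

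Next, let $c_1=be^{-b}\min\{1,4^\alpha-1\}$ and $g_2=(\phi_h-\phi_0)/(c_1h^{2\alpha})$. For $0\le u\le u'\le1$, the mean value theorem gives
$$\varphi(u)-\varphi(u')\ge be^{-b}(u'^{2\alpha}-u^{2\alpha}).$$
On $[h,2h]$, the function $t^{2\alpha}-(t-h)^{2\alpha}$ is monotone, with end values $h^{2\alpha}$ and $(4^\alpha-1)h^{2\alpha}$. It follows that $g_2(0)\le-1$ and $g_2\ge1$ on $[h,2h]$. So $g_2$ has zero hinge risk under $P_0$. Its norm satisfies
$$\|g_2\|_k^2=\frac{2(1-\varphi(h))}{c_1^2h^{4\alpha}}\le C_1h^{-2\alpha},\qquad C_1=2b/c_1^2 .$$

Under $P_0$, the candidates $0$, $g_1$ and $g_2$ bound the left side of (4) by
$$\begin{aligned}\min\{1,\ 2\epsilon+e^{2b}\lambda,\ C_1h^{-2\alpha}\lambda\}&\le\min\{1,e^{2b}\lambda\}+\min\{2\epsilon,C_1h^{-2\alpha}\lambda\}\\&\le\big(e^{2b}+\max\{2,4C_1\}\big)\lambda^\beta,\end{aligned}$$
where the last step uses (11). Under $P_1$, the candidates $0$ and $g_1$ give the bound $e^{2b}\lambda^\beta$. This proves the claim.

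Predicting $1$ at $Q_0$ costs excess classification risk $\epsilon$ under $P_0$. Predicting $-1$ there costs $\epsilon$ under $P_1$. Whenever (11) and the hypotheses of Lemma 16 hold, we conclude that
$$\mathfrak M_\beta(N,M)\ge3\epsilon/8.\tag{12}$$

**The term in $M$.** For $\beta=1$, take $J=M$, $h=1/2$ and $\epsilon=11^{-M}/3$. Then (10) and (12) complete the proof of (iii).

For $\beta<1$ and $M\ge N^a$, put $r=\alpha\beta/(1-\beta)$ and $c_2=ar/5$, and choose
$$J=\lceil c_2\ln N\rceil,\qquad h^2=\frac{e^{-4/c_2}J}{8eM},\qquad\epsilon=(4h^2)^r .$$
Then (11) holds with equality, and (9) holds because $N^{-4/J}\ge e^{-4/c_2}$. Moreover,
$$4h^2\le JN^{-a},\qquad 11^J\epsilon\le11\,N^{c_2\ln11}J^rN^{-ar}\le11\,J^rN^{-ar/2}.$$
Both bounds tend to zero and do not involve $M$. For large $N$, we therefore have $h\le1/2$ and $\epsilon\le11^{-J}/3$. Now (12) gives $\mathfrak M_\beta(N,M)\ge c(\ln(N)/M)^r$. Together with (10), this proves (i).

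**Necessity in (ii).** Suppose that $M_N/M_N^*\to0$ along a subsequence, and let $M_N'=\max\{M_N,\lceil M_N^*/\ln N\rceil\}$. Then $M_N'/M_N^*\to0$ along the same subsequence, and $M_N'\ge N^a$ for $a=\frac{1-\beta}{\alpha(1+\beta)}$. A method may discard samples, so $\mathfrak M_\beta$ is nonincreasing in $M$. By (i),
$$\mathfrak M_\beta(N,M_N)\ge\mathfrak M_\beta(N,M_N')\ge c\,(M_N^*/M_N')^r\,N^{-\frac\beta{1+\beta}},$$
which is not $O(N^{-\beta/(1+\beta)})$. ∎

### B.3 Proof of Proposition 8 (Sharpness of the SVM rate)

Here $\mathcal X=[-1,1]$, $\Pi Q_t=t$ for $s_\pm=\pm1$, and $\hat x_n$ is the mean of the $n$th bag.

**Part (i): the distribution.** Let $\psi(t)=\operatorname{sgn}(t)|t|^\alpha$ and $k(t,t')=1+\psi(t)\psi(t')$. Then $C_k=2$ is admissible, and $H_k$ consists of the functions $a+w\psi$ with squared norm $a^2+w^2$. Define $\nu,h,\epsilon$ by
$$\nu=M^{-\alpha/2},\qquad h^\alpha=\nu^{\frac{1-\beta}{1+\beta}},\qquad\epsilon=10^{-4}\nu^{\frac{2\beta}{1+\beta}}.$$
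Under $P$, with probability $1-\epsilon$ the input is $Q_0$, and then the label is $1$ with probability $3/4$. With probability $\epsilon$, the pair is $(Q_h,-1)$.

The functions $0$, $1$ and $1-2h^{-\alpha}\psi$ have excess hinge risks at most $1$, $2\epsilon$ and $0$. They bound the left side of (4) by
$$\min\{1,\lambda\}+\min\{2\epsilon,4h^{-2\alpha}\lambda\}\le5\lambda^\beta .$$
Thus $P\in\mathcal P_\beta$.

**A typical sample.** Put $z_n=\psi(\hat x_n)$, $I=\{n:y_n=-1\}$ and $I_\pm=\{n:y_n=1,\ \pm z_n\ge0\}$. Consider the event
$$\frac N5\le|I|\le\frac N3\le|I_\pm|,\qquad\pm\sum_{n\in I_\pm}z_n\ge\frac{N\nu}{40},\qquad\Big|\sum_{n\in I}z_n\Big|,\ \Big|\sum_ny_nz_n\Big|\le\frac{N\nu}{200}.\tag{13}$$

Given the input $Q_0$, the variable $z_n$ is symmetric and independent of $y_n$, with second moment at most $\nu^2$. The variable $U=\sqrt M\hat x_n$ then has $\mathbb EU^2=1$ and $\mathbb EU^4\le3$. By the Paley–Zygmund inequality, $\mathbb P[|U|\ge1/2]\ge3/16$, so the conditional mean of $|z_n|$ is at least $3\nu/32$. Consequently,
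$$0.25N\le\mathbb E|I|\le0.26N,\qquad\mathbb E|I_\pm|\ge0.37N,\qquad\mathbb E\Big[\pm\sum_{n\in I_\pm}z_n\Big]\ge0.035N\nu .$$

The bags from $Q_0$ contribute centered terms of variance at most $N\nu^2$ to the last two sums in (13). For the bags from $Q_h$, the sum of the $|z_n|$ has mean at most
$$N\epsilon(h^2+1/M)^{\alpha/2}\le2N\epsilon h^\alpha=2\cdot10^{-4}N\nu .$$
It therefore exceeds $N\nu/400$ with probability at most $0.08$. Chebyshev's inequality handles the remaining deviations and shows that (13) has probability at least $0.92-C/N$, with $C$ universal.

**The SVM on this event.** Put weight $|I|/|I_+|\in[1/5,1]$ on $I_+$ and weight $0$ on the other indices outside $I$. These weights sum to $|I|$, and the weighted sum of the $z_n$ is at least $N\nu/200$. The same construction with $I_-$ gives a weighted sum of at most $-N\nu/200$. A convex combination yields weights $v_n\in[0,1]$ with
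$$\sum_{n\notin I}v_n=|I|,\qquad\sum_{n\notin I}v_nz_n=\sum_{n\in I}z_n .$$
Set $v_n=1$ on $I$. Then $\sum_nv_ny_nf(\hat x_n)=0$ for all $f\in H_k$, and so
$$\mathcal R_{\ell_h,\hat D}(f)\ge\frac1N\sum_nv_n\big(1-y_nf(\hat x_n)\big)=\frac{2|I|}N=\mathcal R_{\ell_h,\hat D}(1).$$
For every $\lambda$, the solution $f_{\hat D,\lambda}=a+w\psi$ therefore has norm $b\le1$.

The mean label $\mu=\frac1N\sum_ny_n$ is at least $1/3$. A small positive constant thus has a smaller objective than $0$, which shows $b>0$. Suppose that $f_{\hat D,\lambda}(h)\le0$. Then $a\le|w|$, hence $a\le b/\sqrt2$, and
$$\mathcal R_{\ell_h,\hat D}(f_{\hat D,\lambda})\ge1-\frac{b\mu}{\sqrt2}-\frac b{200}>1-b\mu=\mathcal R_{\ell_h,\hat D}(b).$$
The constant function $b$ has the same norm, which contradicts optimality. So the SVM misclassifies $Q_h$ for every $\lambda$, and its excess classification risk is at least $\epsilon=10^{-4}M^{-\alpha\beta/(1+\beta)}$.

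**Part (ii).** Let $k$ have the $\ell^2$-valued feature map
$$t\mapsto\Big(1,\ \big(i^{-1}\min\{|t|,2^{-i}\}^\alpha\big)_{i\ge1}\Big),$$
for which $C_k=2$ is admissible. Put $J=\lceil\sqrt{\ln N}\rceil$ and $\epsilon=11^{-J}/3$. Let $j\ge1$ be the smallest integer such that $h=2^{-j}$ satisfies (9). Then
$$h\ge e^{-C\sqrt{\ln N}}M^{-1/2},\qquad j\le C\big(\sqrt{\ln N}+\ln M\big).$$
Take $P_0,P_1$ from Lemma 16 and multiply all labels by $a=(h^\alpha/j)^{2\beta/(1+\beta)}\le1$.

For the absolute loss, the constant $a$ is Bayes optimal under $P_1$, and $a(2h^{-\alpha}\min\{|t|,h\}^\alpha-1)$ is Bayes optimal under $P_0$. Both have squared norm at most $5a^2j^2h^{-2\alpha}$. The zero function has excess risk at most $a$. The left side of (4) is thus at most $\min\{a,5a^2j^2h^{-2\alpha}\lambda\}\le5\lambda^\beta$, so $P_0,P_1\in\mathcal P_\beta$.

A nonnegative prediction at $Q_0$ costs excess risk at least $\epsilon a$ under $P_0$. A negative one costs at least $\epsilon a$ under $P_1$. By Lemma 16(c), under one of the two distributions the excess risk is at least $\epsilon a$ with probability at least $3/8$. The bounds on $h$ and $j$ give the claim. ∎

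## C Comparison With an Earlier Geometric Condition

Let $P_X$ be the law of $\Pi Q$ and let $\eta(x)$ be the probability of label $1$ given $\Pi Q=x$. The Gaussian-kernel rate in Fiedler (2026, Theorem 18) rests on Assumption 16 of that paper. It requires a centered Gaussian measure $\Gamma$ with injective covariance, and constants $C,q>0$, such that for all small $t>0$,
$$\int\Big(1-2\int_{B_x}e^{-\|x-z\|^2/t}\,d\Gamma(z)\Big)|2\eta(x)-1|\,dP_X(x)\le Ct^{q}.$$
Here $B_x$ is the ball around $x$ whose radius is the distance to the other class.

On a nonzero Hilbert space, $\Gamma$ has no atoms. The inner integral therefore tends to $0$ for every $x$ as $t\to0$. By dominated convergence, the left side tends to $\int|2\eta-1|\,dP_X$, while the right side tends to $0$. So the condition forces $\eta=1/2$ almost surely, and every classifier on $\mathcal X$ has the same risk. By contrast, Example 12 and Theorem 13(i) give Gaussian-kernel rates under a geometric condition that admits nontrivial problems.
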